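\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\title{Quadratic Termination of Quasi-Newton Methods\\ via One Rank Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji proved that the Broyden family, the generalized PSB family and Broyden's ``good'' method recover a fixed $n\times n$ matrix in at most $n$ updates if every correction direction is orthogonal, in a suitable inner product, to the kernel of the current error. We obtain this theorem by appending one row to the error matrix and comparing ranks. The same inequality serves all three classes and needs no positive definiteness. It also shows that arbitrary updates may be inserted between the orthogonal ones without destroying termination. In addition, we shorten the proofs of Ji's approximation inequalities for image operators and make two corrections to their statements.
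\end{abstract}

\section{Introduction}\label{s1}

Let $A\in\mathbb R^{n\times n}$ be fixed. A quasi-Newton update turns an approximation $B_k$ of $A$ into a new approximation satisfying
\begin{equation}\label{secant}
B_{k+1}s_k=y_k,\qquad y_k=As_k,\qquad k=0,1,2,\dots,
\end{equation}
where $s_k\neq0$ is the correction direction. The matrix $A$ stands for the Hessian of a quadratic function or the Jacobian of an affine map. We denote the error by $E_k=B_k-A$. When only one step is involved, we omit $k$ and write $B_+,E_+$ for the updated matrices.

Three classes of updates are considered. The Broyden family \cite{Broyden67}, which contains BFGS ($\theta=0$) and DFP ($\theta=1$), is
\begin{equation}\label{broyden}
B_+=B+\frac{yy^\top}{s^\top y}-\frac{Bss^\top B}{s^\top Bs}+\theta\,(s^\top Bs)\,vv^\top,
\qquad v=\frac{y}{s^\top y}-\frac{Bs}{s^\top Bs}.
\end{equation}
Put $q=y-Bs$. The generalized Powell-Symmetric-Broyden (PSB) family \cite{Powell,DM} depends on a symmetric nonsingular matrix $M$:\footnote{The last term is printed with a plus sign in \cite[(1.4)]{Ji}. The minus sign is the standard one and is required by \eqref{secant}.}
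\begin{equation}\label{psb}
B_+=B+\frac{qs^\top M^{-2}+M^{-2}sq^\top}{s^\top M^{-2}s}
-\frac{q^\top s}{(s^\top M^{-2}s)^2}\,M^{-2}ss^\top M^{-2}.
\end{equation}
Broyden's ``good'' method (BGM) \cite{Broyden65} is
\begin{equation}\label{bgm}
B_+=B+\frac{qs^\top}{s^\top s}.
\end{equation}
In \eqref{broyden} and \eqref{psb}, $A$ and $B$ are symmetric, and $\theta$ and $M$ may vary with $k$. In \eqref{bgm}, $A$ and $B$ are arbitrary. An update is performed only when it is defined, that is, when its denominators are nonzero.

Termination without line searches was obtained by Davidon \cite{Davidon} for variable metric methods, and by Gay and Schnabel \cite{GS} for BGM with projected updates. Gower and Gondzio \cite[Proposition~2.1]{GG} proved it for a block form of \eqref{psb} with mutually orthogonal directions. For the symmetric rank-one update, the kernel of the error grows whatever direction is used; see, for example, \cite{Ye}. The closest work is that of Ji \cite{Ji}, whose main result, Proposition~2.1, gives one sufficient condition for termination of \eqref{broyden}--\eqref{bgm}. Its proof shows that the kernels of the $E_k$ are nested, by checking in four cases that the correction annihilates the old kernel.

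\medskip
\textbf{Motivation.} Nestedness of the kernels is more than termination requires, and an ordinary update can destroy it.

\begin{example}\label{ex}
Apply \eqref{psb} with $A=M=I$, $B=\diag(2,1)$ and $s=(1,1)^\top$. Then
\[
E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
E_+=\frac14\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
The old kernel is lost, but the rank is still one.
\end{example}

We therefore follow the rank of the error, which turns out to be monotone for every choice of directions.

\medskip
\textbf{Our contribution.}
\begin{itemize}
\item We prove Ji's termination theorem by the single inequality \eqref{chain}. The termination condition and the weights in it are Ji's, and the original proof is also an elementary dimension count. The simplification is that the four kernel computations are replaced by reading off which rows occur in the formulas. The operator versions then need neither Farkas' lemma nor a second pass through the cases.
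\item The proof gives a stronger statement. The weights may be indefinite, and the steps that satisfy the condition need not be consecutive.
\item We give short proofs of the image operator inequalities of \cite[Section~3.1]{Ji}, correcting an equality case and the statement for BGM.
\end{itemize}
No result of \cite{Ji} is used in our proofs.

\medskip
\textbf{Content.} Section~\ref{s2} proves the termination theorem and applies it to image and projection operators. Section~\ref{s3}, which is independent of it, treats the approximation inequalities. Section~\ref{s4} gives a consequence for algorithms, and Section~\ref{s5} concludes.

\section{Quadratic Termination and the Two Operators}\label{s2}

As in \cite{Ji}, each update is assigned a symmetric weight $W=W_k$:
\begin{itemize}
\item \textbf{Broyden family:} either $A$ or $B_k$.
\item \textbf{Generalized PSB family:} $M^{-2}$.
\item \textbf{BGM:} $I$.
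\end{itemize}
The number $s^\top Ws$ is a denominator of the update, so it is nonzero. We call a step \emph{orthogonal} if
\begin{equation}\label{orth}
s^\top W\xi=0\qquad\text{for all }\xi\in\ker E.
\end{equation}
For positive definite $W$, this is Ji's condition $s\in\ker(B-A)^{\perp_W}$.

\begin{theorem}\label{main}
Under the updates \eqref{broyden}--\eqref{bgm}, the rank of $B_k-A$ never increases, and it strictly decreases at every orthogonal step. Hence $B_k=A$ after at most $\rank(B_0-A)\le n$ orthogonal steps, whatever directions are used at the other steps.
\end{theorem}

\begin{proof}
Every row of the correction $B_+-B=E_+-E$ is a linear combination of $s^\top W$ and $s^\top E$. Indeed, in \eqref{broyden} these two rows span $s^\top B$ and $y^\top=s^\top A$; in \eqref{psb} they are $s^\top M^{-2}$ and $-q^\top$; and \eqref{bgm} uses only $s^\top$. Therefore
\begin{equation}\label{chain}
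\boxed{\;\rank E_+\;<\;\rank\begin{bmatrix}E_+\\ s^\top W\end{bmatrix}
\;\le\;\rank\begin{bmatrix}E\\ s^\top W\end{bmatrix}.\;}
\end{equation}
The first inequality holds because $E_+s=0$ while $s^\top Ws\ne0$. The second holds because each row of the middle matrix is a combination of rows of the last. The last matrix has rank at most $\rank E+1$. Under \eqref{orth} it has the same kernel as $E$, and thus the same rank.
\end{proof}

Proposition~2.1 of \cite{Ji} is the case in which $W$ is positive definite and every step is orthogonal. The bound $\rank(B_0-A)$ is exact for BGM, whose corrections have rank at most one.

\begin{remark}
The first sentence of the proof says that
\begin{equation}\label{form}
E_+=(I+bs^\top)E+a\,s^\top W\qquad\text{for some }a,b\in\mathbb R^n.
\end{equation}
The theorem holds for any update of this form with $E_+s=0$ and $s^\top Ws\ne0$. If $s^\top W=z^\top E$, then eliminating $a$ by means of $E_+s=0$ gives
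\[
E_+=(I+bs^\top)\Bigl(E-\frac{Es\,z^\top E}{z^\top Es}\Bigr).
\]
The second factor is Wedderburn's rank-one reduction \cite{Wedderburn,CFG}, which is the classical counterpart of \eqref{chain}.
\end{remark}

\subsection{The Image Operator}

For nonsingular $W$, Ji's image operator is $W^{-1}E^\top$. The next result contains \cite[Proposition~2.3]{Ji}.

\begin{corollary}\label{image}
A step with direction $s=W^{-1}E^\top d\neq0$, where $d\in\mathbb R^n$ is arbitrary, is orthogonal. Hence $B_k=A$ after at most $\rank(B_0-A)$ such steps.
\end{corollary}

\begin{proof}
The row $s^\top W=d^\top E$ vanishes on $\ker E$.
\end{proof}

\subsection{The Projection Operator}

Here each direction is made orthogonal only to its predecessors. With \eqref{form}, the classical hereditary argument, as found in \cite{GG}, covers the three classes together and yields \cite[Proposition~2.5]{Ji}.

\begin{proposition}\label{proj}
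Suppose that $s_k^\top W_ks_j=0$ for $0\le j<k\le n-1$. Then $E_ks_j=0$ for $0\le j<k\le n$, and $B_n=A$.
\end{proposition}

\begin{proof}
We have $E_{j+1}s_j=0$ by \eqref{secant}, and $E_{k+1}s_j=(I+b_ks_k^\top)E_ks_j$ for $j<k\le n-1$ by \eqref{form}. This gives the first claim. The matrix $(s_k^\top W_ks_j)_{k,j=0}^{n-1}$ is triangular with nonzero diagonal, so $s_0,\dots,s_{n-1}$ form a basis and $E_n=0$.
\end{proof}

Weighted Gram--Schmidt orthogonalization of a basis produces such directions and preserves the span of each initial segment. Thus \cite[Proposition~2.7]{Ji} follows as well.

\section{Matrix Approximation Properties of the Image Operator}\label{s3}

In this section $W$ is symmetric positive definite, $\langle u,v\rangle_W=u^\top Wv$, and $\|\cdot\|_W$ is the associated norm. Define
\[
K=W^{-1}E,\qquad K^*=W^{-1}E^\top,\qquad \rho(s)=\frac{\|Ks\|_W}{\|s\|_W}.
\]
The image operator $K^*$ is the adjoint of $K$ in this inner product.

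For $W=M^{-2}$ we have $\rho(s)=\|MEs\|_2/\|M^{-1}s\|_2$. This quantity is of interest because of the classical estimate
\[
\|ME_+M\|_F^2\le\|MEM\|_F^2-\rho(s)^2,
\]
valid for \eqref{psb} and, with $M=I$, for \eqref{bgm}; see \cite[Section~3.1]{Ji}. We quote it only to explain why a larger $\rho$ is desirable.

\begin{theorem}\label{cs}
If $K^*s\neq0$, then
\begin{equation}\label{gain}
\rho(K^*s)\ge\frac{\|K^*s\|_W}{\|s\|_W},
\end{equation}
with equality if and only if $s$ is an eigenvector of $KK^*$. In particular, if $E$ is symmetric, then $\rho(Ks)\ge\rho(s)$, with equality if and only if $s$ is an eigenvector of $K^2$.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
0<\|K^*s\|_W^2=\langle s,KK^*s\rangle_W\le\|s\|_W\,\|KK^*s\|_W,
\]
with equality exactly when $KK^*s$ is a multiple of $s$. Divide by $\|s\|_W\|K^*s\|_W$.
\end{proof}

The choices $W=M^{-2}$ and $W=A$ give the inequalities of Theorem~3.4 and Corollary~3.6 in \cite{Ji}, which are derived there from an eigenvector expansion. Ji uses the Cauchy--Schwarz step above for BGM. Taking adjoints with respect to $W$ makes it cover the symmetric updates too.

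\begin{remark}\label{corr}
Theorem~\ref{cs} differs from the statements in \cite{Ji} at two points, and both changes are needed.
\begin{itemize}
\item The equality condition in \cite[Theorem~3.4]{Ji} is that $s$ be an eigenvector of $K$. But for $W=I$ and $E=\diag(1,-1)$, the function $\rho$ is constant, so equality holds for every $s\ne0$.
\item For BGM, \cite[Theorem~3.14]{Ji} asserts that $\rho(E^\top s)\ge\rho(s)$ with $W=I$. For $E=\left[\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\right]$ and $s=(0,1)^\top$, the left side is $1$ and the right side is $2$. What the argument there proves is \eqref{gain}.
\end{itemize}
\end{remark}

We next prove \cite[Theorem~3.11]{Ji}, where the image operator uses the weight $B$ and $\rho$ uses the weight $A$. As in \cite{Ji}, the underlying fact is Chebyshev's inequality for similarly ordered sequences \cite{HLP}. The familiar device of comparing with one fixed value avoids the double sums.

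\begin{theorem}\label{ordered}
Let $A$ and $B$ be symmetric positive definite, with $B\succeq A$ or $B\preceq A$. Put $W=A$ and $T=B^{-1}E$. If $Ts\ne0$, then $\rho(Ts)\ge\rho(s)$, with equality if and only if $s$ is an eigenvector of $T$.
\end{theorem}

\begin{proof}
The operator $K=A^{-1}B-I$ is self-adjoint for $\langle\cdot,\cdot\rangle_W$, and its spectrum lies in $J=[0,\infty)$ or in $J=(-1,0]$. We have $T=\varphi(K)$, where $\varphi(\lambda)=\lambda/(1+\lambda)$. Since $\rho(s)$ is at most the spectral radius of $K$, there is a unique $c\in J$ with $|c|=\rho(s)$.

On $J$, the functions $\lambda^2$ and $\varphi(\lambda)^2$ are both strictly increasing or both strictly decreasing. Hence the self-adjoint operator
\[
G=(K^2-c^2I)\bigl(T^2-\varphi(c)^2I\bigr)
\]
is positive semidefinite, with kernel $\ker(K-cI)$. Because $\langle s,(K^2-c^2I)s\rangle_W=0$,
\[
0\le\langle s,Gs\rangle_W=\|KTs\|_W^2-c^2\|Ts\|_W^2.
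\]
This is the required inequality, and equality means $Ks=cs$. If $s$ is an eigenvector of $K$, its eigenvalue lies in $J$ and has modulus $\rho(s)$, so it equals $c$. Finally, $K$ and $T$ have the same eigenvectors because $\varphi$ is injective.
\end{proof}

Replacing $(A,B,s)$ by $(A^{-1},H,y)$, where $H$ approximates $A^{-1}$, gives the inverse forms of Theorems~\ref{cs} and~\ref{ordered}. These are Theorem~3.8, Corollary~3.9 and Theorem~3.12 of \cite{Ji}, with the equality case of the first two corrected as in Remark~\ref{corr}.

\section{An Algorithmic Consequence}\label{s4}

In the algorithms of \cite{Ji}, each use of the image operator costs an extra gradient evaluation. By Theorem~\ref{main}, finite termination survives if the operator is used only occasionally.

Consider a quadratic function with positive definite Hessian $A$, and let $g_k$ be its gradient at $x_k$. Fix an integer $m\ge1$. Until the gradient vanishes, set
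\begin{equation}\label{alg}
d_k=-B_k^{-1}g_k,\qquad x_{k+1}=x_k+d_k,\qquad
s_k=\begin{cases}-W_k^{-1}g_{k+1},&\text{if $m$ divides $k$},\\ d_k,&\text{otherwise},\end{cases}
\end{equation}
and update $B_k$ along $s_k$ by \eqref{broyden} or \eqref{psb}. For $m=1$ this is Ji's image operator method with unit steps.

\begin{corollary}
Let $r=\rank(B_0-A)$. If the matrices $B_k$ are nonsingular and the updates are defined, then \eqref{alg} reaches the minimizer in at most $mr+1$ iterations.
\end{corollary}

\begin{proof}
We have $E_kd_k=-g_k-(g_{k+1}-g_k)=-g_{k+1}$. By Corollary~\ref{image}, step $k$ is therefore orthogonal when $m$ divides $k$. If $g_0,\dots,g_{mr}$ are all nonzero, then the first $mr$ updates include $r$ orthogonal steps. Hence $E_{mr}=0$ and $g_{mr+1}=-E_{mr}d_{mr}=0$.
\end{proof}

Both hypotheses hold for \eqref{broyden} when $B_0$ is positive definite and $\theta\ge0$, since these updates preserve positive definiteness whenever $s^\top y>0$ \cite[Section~6.3]{NW}.

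\section{Conclusion}\label{s5}

Each of the three classes of updates changes the error by row operations that involve only one outside row, $s^\top W$. Appending that row raises the rank by at most one, and the quasi-Newton equation then removes one. Ji's condition says that appending the row does not raise the rank, so the rank of the error falls. This proves quadratic termination and allows ordinary updates between the orthogonal ones. All of our results concern a fixed matrix $A$ and exact arithmetic; we have not tested \eqref{alg} on nonquadratic problems.

\end{document}
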